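\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\m}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Price of Extrinsic Gaussian Noise for Private Point Release\\ on Closed Manifolds of Nonnegative Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manifold-valued summary can be privatized intrinsically, by noise on the manifold, or extrinsically, by Euclidean Gaussian noise added to vector-valued features. We determine the worst-case error of the extrinsic approach, up to logarithmic factors, over closed $d$-dimensional manifolds of nonnegative Ricci curvature. The mechanisms considered see the data only through the summary, and their budget is computed by composition. Let $\Delta$ be the sensitivity, let $\mu\le1$ be the Gaussian differential privacy budget, and put $\sigma=\Delta/\mu$. For every large $d$, we find a flat torus on which every extrinsic mechanism has error at least $\sigma d/(\log d)^{O(1)}$, while the Riemannian Gaussian mechanism has error at most $\sigma\sqrt d$. The lower bound allows any number of adaptively chosen feature maps, of any dimension and without smoothness. Conversely, one feature map achieves error $O(\sigma d\sqrt{\log d})$ on every manifold in the class. The main step shows that adaptive Gaussian measurements of Lipschitz maps, with small total precision, preserve a Poincar\'e inequality for local posteriors up to a negligible defect.
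\end{abstract}

\section{Introduction}

Directions, phases, shapes and covariance matrices take values in Riemannian manifolds, and so do their statistical summaries. There are two ways to release such a summary under differential privacy (DP). The intrinsic way draws a random point of the manifold near it. The extrinsic way maps it to a vector space, applies a standard mechanism there, and maps back.

The extrinsic way is easier to calibrate and to sample. It is also flexible, since an analyst may spend part of the budget locating the summary roughly, choose better coordinates, and repeat. The case for intrinsic mechanisms rests on the expectation that this flexibility cannot replace geometry. We confirm this expectation for Gaussian differential privacy (GDP) and find the worst-case size of the advantage.

\paragraph{Related Work}
Reimherr, Bharath and Soto \cite{rbs} introduced the Riemannian Laplace mechanism and compared it with noise in a given ambient space. Jiang et al.\ \cite{jiang23} brought GDP to manifolds through the Riemannian Gaussian distribution, with the stated aim of avoiding tangent-space summaries. They left theoretical utility guarantees open. Chang et al.\ \cite{chang} analysed heat diffusion under R\'enyi DP. On the extrinsic side, Gaussian noise has been added in logarithmic coordinates \cite{utpala}, in the tangent space at a footpoint \cite{jiang26}, and to Riemannian gradients \cite{han}. The comparisons in these works are between particular mechanisms.

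Our model is a vector-valued form of Steinke's model of adaptive Gaussian queries \cite{steinke}. Leeman and Manurangsi \cite{lm} showed that such queries nearly match the exponential mechanism for selection. Our hard manifolds are the flat tori that Khot and Naor \cite{kn} showed to embed poorly into Hilbert space; see \cite{art} for nearly matching embeddings. Their argument handles a single feature map. The analytic work behind our treatment of adaptivity is credited in Section~\ref{sec:post}.

\paragraph{Motivations}
A comparison with one embedding does not show that intrinsic noise is needed, because another embedding may do better. A large ambient dimension is not itself an obstacle: when the noise is small, projection onto the manifold removes its normal component. Poor embeddability does not settle the matter either, because later feature maps need only be accurate on the part of the manifold that earlier answers have left plausible. What is needed is a lower bound against all adaptive choices.

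\paragraph{Main Contributions}
We prove such a bound for Gaussian queries to the summary whose budgets are added by composition. For large $d$ and $\mu\le1$, there is a flat torus on which these mechanisms lose a factor $\sqrt d/(\log d)^{O(1)}$ against the Riemannian Gaussian mechanism (Theorem~\ref{thm:lower}). We then give a one-round mechanism that attains the same order of error, up to logarithms, on every closed manifold of nonnegative Ricci curvature (Theorem~\ref{thm:upper}). Over this class, unlimited adaptivity therefore improves the worst-case extrinsic error by at most a polylogarithmic factor.

\section{Notation and Background}

This section collects the standard facts used later. Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|$ is the operator norm, and $\Phi$ is the standard normal distribution function. For vector-valued $\varphi$ we write $\Var_\nu\varphi=\int|\varphi-\nu(\varphi)|^2d\nu$ and $\En_\nu(\varphi)=\int|\nabla\varphi|^2d\nu$.

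\subsection{Riemannian Geometry}\label{sec:geo}

Let $\m$ be a closed connected $d$-dimensional manifold with $\mathrm{Ric}\ge0$. By the Bishop--Gromov theorem, every subset of a ball of radius $R$ has an $\epsilon$-net with at most $(1+4R/\epsilon)^d$ points. Let $P_t$ be the semigroup of standard Brownian motion, with kernel $p_t$. Laplacian comparison and the reverse Poincar\'e inequality \cite[Theorem 4.7.2]{bgl} give
\begin{equation}\label{eq:heat}
\int \dist(x,y)^2p_t(x,y)\,dy\le d\cdot t,\qquad |\nabla P_tg|^2\le P_t(g^2)/t .
\end{equation}
Moreover, $\Phi^{-1}(P_t\mathbf 1_A)$ is $t^{-1/2}$-Lipschitz whenever $A$ and its complement have positive volume \cite{bgl2}.

A flat torus is a quotient $\TT=\R^d/\Lambda$ by a lattice. We identify functions on $\TT$ with periodic functions, and write $\vol$ or $du$ for the volume normalized to total mass one. The spectral gap is $\lambda=4\pi^2\min\{|w|^2:0\ne w\in\Lambda^*\}$, where $\Lambda^*$ is the dual lattice. Parseval's identity gives
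\begin{equation}\label{eq:parseval}
\Var_{\vol}G\le\lambda^{-p}\int|\nabla^pG|^2du\qquad(p=1,2,\dots).
\end{equation}
Banaszczyk's transference theorem \cite{ban} gives $\operatorname{diam}\TT\le\pi d/\sqrt\lambda$.

\subsection{Differential Privacy}

A mechanism is $\mu$-GDP \cite{drs} if its output laws $P,P'$ on adjacent datasets satisfy $P'(A)\le\Phi(\Phi^{-1}(P(A))+\mu)$ for all events $A$. Adding $N(0,(\Delta/\mu)^2I)$ to a vector of sensitivity $\Delta$ is $\mu$-GDP. A sequence of $\mu_i$-GDP steps with $\sum\mu_i^2\le\mu^2$ is $\mu$-GDP, even if the steps and their budgets are chosen adaptively \cite{st}.

An $\m$-valued summary has global sensitivity $\Delta$ if its values on adjacent datasets are within distance $\Delta$. As in \cite{rbs,jiang23}, a mechanism receives the value $x\in\m$ of the summary and must be private for every summary with that sensitivity. If it outputs $\hat x$, its \textbf{error} is $\sup_x\E\dist(x,\hat x)$. We always put $\sigma=\Delta/\mu$.

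\section{Intrinsic and Extrinsic Gaussian Differential Privacy}

We begin with the intrinsic benchmark, which follows quickly from known inequalities. The Riemannian Gaussian mechanism \cite{jiang23} samples from the density proportional to $\exp(-\dist(x,\cdot)^2/2\sigma^2)$.

\begin{prop}\label{prop:int}
On a closed manifold with $\mathrm{Ric}\ge0$, sampling from $p_{\sigma^2}(x,\cdot)$ is $\mu$-GDP and has error at most $\sigma\sqrt d$. On a flat torus, the same holds for the Riemannian Gaussian mechanism.
\end{prop}
\begin{proof}See Appendix~\ref{app:int}.\end{proof}

We next define the competing class.

\begin{definition}\label{def:ext}
An \textbf{extrinsic mechanism} with budget $\mu$ runs for a finite number of rounds in some $\R^m$. In round $i$, using the earlier answers and its own randomness, it chooses $\mu_i\ge0$ and a query $F_i:\m\to\R^m$ satisfying
\[
|F_i(y)-F_i(y')|\le\Delta\quad\text{whenever }\dist(y,y')\le\Delta .
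\]
It receives $F_i(x)+(\Delta/\mu_i)Z_i$ with a fresh $Z_i\sim N(0,I_m)$, or nothing if $\mu_i=0$. We require $\sum_i\mu_i^2\le\mu^2$ on every run. The output is a function of the transcript, and all choices are Borel. The mechanism is \textbf{Lipschitz} if every query is $1$-Lipschitz.
\end{definition}

Such a mechanism is $\mu$-GDP. There is no limit on $m$, on the number of rounds or on computation. The class contains ambient Gaussian noise followed by projection, and tangent-space Gaussian noise at footpoints that are public or computed from earlier answers. It also contains noisy gradient methods, analysed by composition, for losses that depend on the data through $x$.

\begin{thm}[Lower Bound for Extrinsic Mechanisms]\label{thm:lower}
There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$, $\Delta>0$ and $0<\mu\le1$, there is a $d$-dimensional flat torus on which every extrinsic mechanism with budget $\mu$ has error at least
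\[
\frac{\sigma d}{88\,(\log d)^{36}} .
\]
For Lipschitz mechanisms, this holds for all $\mu>0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Such tori are typical: a Haar-random lattice, suitably scaled, works with probability at least $1-2^{-d}$. By Proposition~\ref{prop:int}, the Riemannian Gaussian mechanism on this torus needs only the budget $100\mu(\log d)^{36}/\sqrt d$ to beat every extrinsic mechanism with budget $\mu$. We have not optimized $d_0$ or the power of the logarithm.

The theorem concerns mechanisms whose input is the point $x$. This covers output perturbation, and also the setting where $x$ is itself the private record and is protected within distance $\Delta$. It does not restrict mechanisms that read the records behind a summary. For example, if the datasets form a full product space and $\Delta$ is small relative to the shortest closed geodesic, the summary can be lifted to $\R^d$ as a function of the records and perturbed there.

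The power of $d$ in Theorem~\ref{thm:lower} is optimal. Algorithm~\ref{alg} combines heat-kernel features \cite{bbg} over dyadic scales, in the manner of Assouad \cite{assouad}.

\begin{thm}[One-Round Extrinsic Mechanism]\label{thm:upper}
Let $\m$ be closed, with dimension $d\ge2$ and $\mathrm{Ric}\ge0$. For all $\Delta,\mu>0$, Algorithm~\ref{alg} is a Lipschitz extrinsic mechanism with budget $\mu$ and error at most $C\sigma d\sqrt{\log d}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{algorithm}[ht]
\caption{Extrinsic release with heat-kernel features}\label{alg}
\textbf{Input:} summary $x\in\m$, noise level $\sigma$\qquad\textbf{Output:} $\hat x\in\m$
\begin{algorithmic}[1]
\STATE Set $r_j=2^jC_1\sigma d\sqrt{\log d}$ and $t_j=r_j^2/(64d)$ for $j\ge0$, with $C_1$ a large absolute constant.
\STATE Set $f_j(y)=2\sqrt{t_j\,p_{t_j}(y,\cdot)}\in L^2(\m)$ and $f=\bigoplus_{j:\,r_j\le\operatorname{diam}\m}2^{-(j+1)/2}f_j$.
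\STATE Let $F$ be a finite-rank orthogonal projection of $f$ such that $|F(y)-F(y')|\ge\frac34|f(y)-f(y')|$ whenever $\dist(y,y')\ge r_0$.
\STATE Observe $Y=F(x)+\sigma Z$ and return a minimizer $\hat x$ of $|F(\cdot)-Y|$.
\end{algorithmic}
\end{algorithm}

\section{Posterior Approach}\label{sec:post}

We now describe the proof of the lower bound. Let $X$ be uniform on a torus in which balls of radius $d/(11\sqrt\lambda)$ have volume at most $2^{-d}$. By \eqref{eq:parseval}, one Lipschitz query has variance at most $d/\lambda$, so its answer carries at most $d/(2\lambda\sigma^2)$ nats about $X$. Taking $\lambda\sigma^2=4$, Fano's inequality gives error $c\sigma d$ for one round.

This argument does not iterate. The posterior can become nearly singular to the volume, and a later query might have a much larger variance under it. We show that the information gathered stays at small scales, where a slight blur erases it.

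\begin{thm}\label{thm:blur}
Let $d\ge d_0$ and $\ell=(\log d)^{12}$. Let $X$ be uniform on a $d$-dimensional flat torus with spectral gap $\lambda$. Let $Y$ be the transcript of a Lipschitz extrinsic mechanism on input $X$, where $\lambda\sigma^2\ge\ell^6$. Let $Z\sim N(0,(\ell/\lambda)I_d)$ be independent of $(X,Y)$. Then every measurably chosen set $A(Y)$ of volume at most $v$ satisfies
\[
\Pr\big(X+Z\in A(Y)\big)\le e^2v+d^{-10}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:blur}.\end{proof}

The proof follows the posterior through Gaussian windows of increasing width. We control it by a weak Poincar\'e inequality in the sense of \cite{rw}.

\begin{definition}
The \textbf{defect} of a probability measure $\nu$ on $\R^d$ at level $a$ is
\[
\df(\nu,a)=\sup\{\Var_\nu\varphi-a\,\En_\nu(\varphi):\ \varphi:\R^d\to[-1,1]\text{ locally Lipschitz}\}.
\]
\end{definition}

A small defect at one scale bounds third moments. These control the covariance, which shows that the smoothed posterior in a wider window is strongly log-concave at most points. That alone does not give a small defect at the wider scale, because a mixture of distant Gaussians is also strongly log-concave at most points. The next theorem shows that a slowly moving martingale is unlikely to reach such a mixture.

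\begin{thm}[No Splitting]\label{thm:split}
Let $n,Q\ge1$ and $0<\delta<1$. Let $\eta_0,\dots,\eta_n$ be a martingale of probability measures on $\R^d$ with smooth densities $e^{-W_k}$. Suppose that $\nabla^2W_0\succeq I$ and that, for all applicable $k$,
\[
\|\nabla^2W_k\|\le Q,\qquad \tfrac12\eta_k\le\eta_{k+1}\le2\eta_k,\qquad \E\,\eta_k\{\nabla^2W_k\not\succeq I\}\le\delta .
\]
Then $\E\df(\eta_n,3)\le CnQ^2\delta^{1/10}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

Each application roughly takes the square root of the window variance, so $O(\log\log d)$ applications reach the scale of the blur. At that scale, the conditional mean of any query has controlled derivatives up to order $\log d$. Inequality \eqref{eq:parseval} then forces it to be almost constant.

The control of covariance through third moments comes from Eldan's stochastic localization \cite{eldan,kl}, where the measurements are linear. The induction over scales is inspired by the multiscale Bakry--\'Emery criterion \cite{bb}, which assumes Hessian bounds at every point. Weak Poincar\'e inequalities were derived from localization in \cite{hmrw}. Theorem~\ref{thm:split} is the additional step that lets these ideas handle rough, adaptively chosen measurements.

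\section{Conclusions and Future Directions}

For large $d$ and $\mu\le1$, the worst-case error of extrinsic point release over closed manifolds with $\mathrm{Ric}\ge0$ is $\sigma d$ up to logarithmic factors. Intrinsic noise achieves $\sigma\sqrt d$. The gap already occurs at curvature zero, so it comes from the global shape of the manifold.

Several questions remain. Our lower bound is asymptotic, and the correct power of the logarithm is unknown. The proof does not cover non-Gaussian ambient noise, or accounting that keeps a separate budget for each adjacent pair. It would also be useful to know the size of the gap on simply connected manifolds of positive curvature.

\appendix
\section{Appendix}

\subsection{Proposition \ref{prop:int}}\label{app:int}
\begin{proof}
The claims about the heat kernel follow directly from Section~\ref{sec:geo}.

On a torus, the Riemannian Gaussian output is $x+w$, where $w$ is $N(0,\sigma^2I)$ conditioned on the Voronoi cell of $\Lambda$. The cell is convex and symmetric. Harg\'e's inequality \cite{harge} therefore gives $\E g(w)\le\E g(\sigma Z)$ for convex $g$ and standard normal $Z$. In particular, $\E|w|\le\sigma\sqrt d$.

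Let $p(x)=\Pr(x+w\in A)\in(0,1)$. For a unit vector $v$ and any real $b$,
\[
\sigma^2\partial_vp=\E[\mathbf 1_A(x+w)\langle w,v\rangle]\le bp+\E(\sigma Z_1-b)_+ .
\]
At $b=-\sigma\Phi^{-1}(p)$, the right side equals $\sigma\Phi'(\Phi^{-1}(p))$. Thus $\Phi^{-1}(p)$ is $\sigma^{-1}$-Lipschitz, which gives $\mu$-GDP.
\end{proof}

\subsection{Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{The torus.} Let $r$ be the radius of the Euclidean ball of volume one, so $r^2\ge d/(2\pi e)$. By Siegel's theorem \cite{siegel}, the expected number of nonzero points of a Haar-random unimodular lattice in a Borel set is the volume of that set. Hence, with probability at least $1-2^{-d}$, the lattice $\Lambda^*$ has no nonzero vector of length at most $r/2$. In that case $\sqrt\lambda\ge\pi r$, and $R:=d/(11\sqrt\lambda)\le r/2$. So balls of radius $R$ have normalized volume at most $2^{-d}$. This property is invariant under scaling. Scale the torus so that $\lambda\sigma^2=4\ell^6$. Then $R=\sigma d/(22\ell^3)$.

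\emph{Lipschitz queries.} Suppose all queries are $2$-Lipschitz. Halving the answers gives a Lipschitz mechanism with noise level $\sigma/2$. Apply Theorem~\ref{thm:blur} to the ball of radius $R$ around $\hat x$. Since $\E|Z|^2=\sigma^2d/(4\ell^5)$, we obtain
\begin{equation}\label{eq:fail}
\Pr\big(\dist(X,\hat x)\le R-\sigma\sqrt d\big)\le e^22^{-d}+d^{-10}+\ell^{-5}<1/220
\end{equation}
for large $d$. Also $R-\sigma\sqrt d\ge R/2+\sigma$ for large $d$. So the error is at least $R/4$, for any $\mu$.

\emph{General queries.} Let $\mathcal N$ be a maximal $\Delta$-separated set. Subdividing geodesics shows that each query is $2$-Lipschitz on $\mathcal N$. Lift this restriction periodically to a subset of $\R^d$. By Kirszbraun's theorem, it has $2$-Lipschitz extensions to $\R^d$. These form a convex set that is compact under locally uniform convergence and invariant under $\Lambda$. The Markov--Kakutani theorem gives a periodic extension. Choosing the periodic extension of least $L^2(\TT)$ norm makes the choice Borel.

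Replace every query by this extension. The transcript law $P_{x'}$ is unchanged for $x'\in\mathcal N$. If $\dist(x,x')\le\Delta$, the chain rule gives $\mathrm{KL}(P_{x'}\|P_x)\le2\mu^2\le2$.

Suppose the original error were below $R/4$. Then $B=\{\dist(x',\hat x)\le R/2\}$ has $P_{x'}(B)\ge1/2$ for each $x'\in\mathcal N$. Since
\[
\mathrm{KL}(P_{x'}\|P_x)\ge P_{x'}(B)\log\frac1{P_x(B)}-\log2,
\]
we get $P_x(B)\ge e^{-4}/4>1/220$. Every $x$ is within $\Delta\le\sigma$ of some $x'\in\mathcal N$, so this contradicts \eqref{eq:fail}.
\end{proof}

\subsection{Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
We may assume $r_0\le\operatorname{diam}\m$. Apply \eqref{eq:heat} at $y$ to $g=\partial_v\log p_t(y,\cdot)$, where $|v|=1$. This gives $\int(\partial_vp_t)^2/p_t\le1/t$. Hence $f_j$, $f$ and $F$ are $1$-Lipschitz.

Suppose $\dist(y,y')\ge r_j$. By \eqref{eq:heat} and Markov's inequality, each of the two heat kernels at time $t_j$ puts mass at most $1/16$ outside the open ball of radius $r_j/2$ around its centre. These balls are disjoint, so Cauchy--Schwarz gives $\int\sqrt{p_{t_j}(y,\cdot)p_{t_j}(y',\cdot)}\le1/2$. Thus $|f_j(y)-f_j(y')|^2\ge4t_j$. The projection in step 3 now exists because $f(\m)$ is compact, and
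\[
|F(y)-F(y')|\ge a_j:=2^{j/2}r_0/(8\sqrt d).
\]

Let $\mathbf u(y)$ be the unit vector along $F(y)-F(x)$. On the annulus $A_j=\{r_j\le\dist(x,\cdot)<r_{j+1}\}$, it is $(2/a_j)$-Lipschitz. By Bishop--Gromov, $\mathbf u(A_j)$ has an $\epsilon$-net of size at most $(1+128\cdot2^{j/2}\sqrt d/\epsilon)^d$. Dudley's inequality \cite[Section 8.1]{ver} gives
\[
\E\sup_{y\in A_j}\langle Z,\mathbf u(y)\rangle\le C\sqrt{d(\log d+j)} .
\]
If $\hat x\in A_j$, then $|F(\hat x)-Y|\le|F(x)-Y|$ implies
\[
\langle Z,\mathbf u(\hat x)\rangle\ge a_j/(2\sigma)=C_12^{j/2}\sqrt{d\log d}/16 .
\]
For large $C_1$, Gaussian concentration bounds the probability of this by $\exp(-2^j)$. The error is thus at most $r_0+\sum_jr_{j+1}\exp(-2^j)\le Cr_0$.
\end{proof}

\subsection{Theorem \ref{thm:split}}\label{app:split}
\begin{proof}
Put $\gamma=5Q^2\sqrt\delta$ and $R=1+\frac14\log(1/\delta)$. We may assume $\gamma\le1$, since defects are at most one. Write $\En_k=\En_{\eta_k}$. Call $k$ \emph{good} if $\eta_k\{\nabla^2W_k\not\succeq I\}\le\sqrt\delta$. Each $k$ is good with probability at least $1-\sqrt\delta$.

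\emph{Smoothing.} Fix a good $k$. Let $H_r$ be the semigroup generated by $\operatorname{div}\nabla-\nabla W_k\cdot\nabla$. For vector-valued $\varphi$ with $|\varphi|\le1$ and finite energy, put $D(r)=\En_k(H_r\varphi)$. By the spectral theorem, $D$ is nonincreasing, $D(1)\le1$, and
\[
\int|\varphi-H_R\varphi|^2d\eta_k\le R\,\En_k(\varphi),\qquad \Var_{\eta_k}\varphi-\Var_{\eta_k}H_R\varphi=2\int_0^RD(r)\,dr .
\]
The reverse Poincar\'e inequality under curvature $-Q$ \cite[Theorem 4.7.2]{bgl}, summed over coordinates, gives $|\nabla H_r\varphi|^2\le Q/(1-e^{-2Qr})\le Q+1$ for $r\ge1$. For such $r$, the integrated Bochner formula yields
\[
D'(r)\le-2\sum_a\int\langle\nabla^2W_k\,\nabla H_r\varphi_a,\nabla H_r\varphi_a\rangle\,d\eta_k\le-2D(r)+2(Q+1)^2\sqrt\delta .
\]
Therefore $D(r)\le e^{-2(r-1)}D(1)+4Q^2\sqrt\delta$, and
\begin{equation}\label{eq:smooth}
\En_k(H_R\varphi)\le\gamma,\qquad \Var_{\eta_k}\varphi\le3\En_k(\varphi)+2R\gamma+\Var_{\eta_k}H_R\varphi .
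\end{equation}
It remains to show that functions of very small energy are almost constant.

\emph{A potential.} Let $\mathcal S$ be the class of locally Lipschitz maps from $\R^d$ to unit vectors with nonnegative coordinates, in any finite dimension. Put $\theta=2\sqrt\gamma$ and
\[
c_k=\inf\{|\eta_k(\varphi)|^2:\ \varphi\in\mathcal S,\ \En_k(\varphi)<\theta\}.
\]
By approximation, a fixed countable subclass gives the same infimum for every $\eta_k$. This settles measurability, and the same remark applies to defects. Since $\nabla^2W_0\succeq I$, the Poincar\'e inequality for $\eta_0$ gives $c_0\ge1-\theta$.

Let $\zeta=11\sqrt R\,\gamma^{1/4}$. We claim that for good $k$,
\begin{equation}\label{eq:round}
\varphi\in\mathcal S,\quad\En_k(\varphi)\le3\theta\quad\Longrightarrow\quad|\eta_k(\varphi)|^2\ge c_k-\zeta .
\end{equation}
Indeed, let $\tilde\varphi\in\mathcal S$ be the normalization of the vector $(H_R\varphi,\gamma^{1/4})$. By \eqref{eq:smooth}, its energy is at most $\sqrt\gamma<\theta$. Its $L^2(\eta_k)$ distance from $(\varphi,0)$ is at most $2(3R\theta+\sqrt\gamma)^{1/2}\le\zeta/2$. This proves \eqref{eq:round}.

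\emph{One step of the martingale.} Suppose $k$ is good. Using only the information at time $k$, choose $\varphi\in\mathcal S$ with $\En_k(\varphi)<\theta$ and $|\eta_k(\varphi)|^2\le c_k+\zeta$. Let $\psi\in\mathcal S$ be any map with $\En_{k+1}(\psi)<\theta$. Then $\varphi\otimes\psi\in\mathcal S$, and
\[
\En_k(\varphi\otimes\psi)=\En_k(\varphi)+\En_k(\psi)\le3\theta .
\]
Write $K_\varphi(x,y)=\langle\varphi(x),\varphi(y)\rangle\in[0,1]$. By \eqref{eq:round},
\[
\iint K_\varphi(1-K_\psi)\,d\eta_k\,d\eta_k=|\eta_k(\varphi)|^2-|\eta_k(\varphi\otimes\psi)|^2\le2\zeta .
\]
The integrand is nonnegative, so its integral against $\eta_{k+1}\otimes\eta_{k+1}$ is at most $8\zeta$. Hence
\[
|\eta_{k+1}(\psi)|^2\ge\iint K_\varphi K_\psi\,d\eta_{k+1}\,d\eta_{k+1}\ge|\eta_{k+1}(\varphi)|^2-8\zeta .
\]
Taking the infimum over $\psi$ gives $c_{k+1}\ge|\eta_{k+1}(\varphi)|^2-8\zeta$. By the martingale property and Jensen's inequality, the conditional expectation of $c_{k+1}$ is at least $c_k-8\zeta$ when $k$ is good. Consequently,
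\[
\E(1-c_n)\le\theta+n(8\zeta+\sqrt\delta).
\]

\emph{Conclusion.} Suppose $n$ is good. Let $|\varphi|\le1$ be scalar, and put $g=H_R\varphi$. The map $(\cos\frac{1+g}2,\sin\frac{1+g}2)$ lies in $\mathcal S$ and has energy below $\theta$. Therefore
\[
1-c_n\ge\iint\Big(1-\cos\frac{g(x)-g(y)}2\Big)d\eta_n\,d\eta_n\ge\tfrac16\Var_{\eta_n}g .
\]
With \eqref{eq:smooth}, this gives $\E\df(\eta_n,3)\le6\E(1-c_n)+2R\gamma+\sqrt\delta\le CnQ^2\delta^{1/10}$.
\end{proof}

\subsection{Theorem \ref{thm:blur}}\label{app:blur}

Throughout, $d$ is large and $\poly$ denotes a quantity at most $d^C$. No bound depends on $m$ or on the number of rounds. Scale the torus so that $\lambda=\ell$. Then $\operatorname{diam}\TT\le d$, the blur $Z$ is standard normal, and $\sigma^{-2}\le T:=\ell^{-5}$. We condition on the mechanism's own randomness.

\subsubsection{Reductions}

First replace each query $F$ by $P_\epsilon F$, where $\epsilon=d^{-30}$. Since $|P_\epsilon F-F|\le\sqrt{\epsilon d}$, the chain rule and Pinsker's inequality show that the transcript law changes by at most $d^{-14}$ in total variation. The new queries are $1$-Lipschitz, and their second and third directional derivatives have norm at most $2d^{30}$. After subtracting a known constant, we also have $|F|\le d$.

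Next pass to continuous time. Let
\[
dY_t=F_t(X)\,dt+dB_t,\qquad 0\le t\le T,
\]
where $B$ is an independent Brownian motion in $\R^m$. The $i$th query is used for a time $\mu_i^2/\Delta^2$, and $F_t=0$ after the last round. The increments of $Y$ reproduce the answers. The likelihood is
\[
L_t(x)=\exp\Big(\int_0^t\langle F_\tau(x),dY_\tau\rangle-\frac12\int_0^t|F_\tau(x)|^2d\tau\Big).
\]
The integrals are finite sums, so $L_t$ is smooth in $x$.

Finally, let $n=d^{80}$ and $t_k=kT/n$. Set all further queries to zero as soon as
\[
\sup_x\|\nabla^2(\log L_t-\log L_{t_k})(x)\|
\]
reaches $d^{-2}$ for some $k$ and $t\in[t_k,t_{k+1}]$. This has probability at most $\poly\cdot e^{-d}$. To see this, fix a block and a Hessian entry, and let $M_t(x)$ be its martingale part. Then $\sup_t|M_t(x)-M_t(x')|$ is sub-Gaussian with parameter $Cd^{30}n^{-1/2}\dist(x,x')$, and $\sup_t|M_t(x)|$ is sub-Gaussian with parameter $Cd^{30}n^{-1/2}$. Chaining \cite[Section 8.1]{ver}, applied to these increments, bounds $\sup_{t,x}|M_t(x)|$ by $Cd^{32}n^{-1/2}=Cd^{-8}$, except with probability $Ce^{-d}$. The drift is at most $Cd^{31}/n$. A union bound over blocks and entries proves the claim.

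We work with this stopped process from now on. A periodic function with Hessian norm at most $d^{-2}$ has oscillation at most $1/2$. Hence, surely,
\begin{equation}\label{eq:crude}
\operatorname{osc}\log(L_t/L_{t_k})\le\tfrac12\quad(t_k\le t\le t_{k+1}),\qquad \|\nabla^2\log L_t\|\le n,\qquad\operatorname{osc}\log L_t\le n .
\end{equation}

\subsubsection{Local posteriors}

Let $U_s=X+\beta_s$, where $\beta$ is a further independent Brownian motion in $\R^d$. Given $Y_{\le t}$, the density of $U_s$ is $\rho_{t,s}=P_sL_t/\int L_t$. Put $V_{t,s}=\log\rho_{t,s}$. Fix a measurable lift of $\TT$ to $\R^d$. Since $X$ is uniform, $\beta_s$ is independent of $U_s$. So, given $U_s=u$ and $Y_{\le t}$, the lift $u-\beta_s$ of $X$ has law
\[
\nu_{t,s,u}(dx)\propto L_t(x)\,e^{-|x-u|^2/2s}\,dx .
\]
Let $A$ be the covariance matrix of this measure. Differentiation in $u$ gives
\begin{equation}\label{eq:diff}
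\nabla^2V_{t,s}(u)=\frac{A-sI}{s^2},\qquad\nabla_u\nu_{t,s,u}(\varphi)=\frac{\Cov(\varphi,x)}s .
\end{equation}
By \eqref{eq:crude}, $\nu_{t,s,u}\le e^nN(u,sI)$. Thus, for all $t,s,u$ and $q\ge1$,
\begin{equation}\label{eq:mom}
\Big(\int|x-u|^q\,d\nu_{t,s,u}\Big)^{1/q}\le C\sqrt{s(n+q)} .
\end{equation}
For $\nu_t=\nu_{t,s,U_s}$ and $\varphi$ of polynomial growth, It\^o's formula gives the filtering equation
\begin{equation}\label{eq:filter}
d\nu_t(\varphi)=\langle\Cov_{\nu_t}(\varphi,F_t),d\widetilde B_t\rangle .
\end{equation}
Here $\widetilde B_t=Y_t-\int_0^t\nu_\tau(F_\tau)d\tau$ is a Brownian motion in the filtration of $(U_s,Y)$.

We will apply defects to unbounded functions through
\begin{equation}\label{eq:trunc}
\Var_\nu\varphi\le2a\,\En_\nu(\varphi)+4\sqrt{\df(\nu,a)\,\nu(\varphi^4)} .
\end{equation}
Indeed, truncation at $\pm b$ gives $\Var_\nu\varphi\le2a\En_\nu(\varphi)+2b^2\df(\nu,a)+2\nu(\varphi^4)/b^2$, and we optimize over $b$.

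\subsubsection{Induction on the scale}

Define
\[
S_0=\frac1{2n},\qquad S_{j+1}=\min\{1,\sqrt{2S_j}\},\qquad K_j=2\cdot13^j,\qquad\delta_j=\exp(-\ell/50^j).
\]
For $J=\lceil\log_2\log_2(4n)\rceil$ we have $S_J=1$. Since $\log_213<4$ and $\log_250<6$, for large $d$ we have
\[
K:=K_J\le(\log d)^4=\ell^{1/3},\qquad\delta_j\le\delta_J\le\exp(-(\log d)^6)\quad(j\le J).
\]
In particular, any fixed positive power of $\delta_j$ absorbs a factor $\poly$.

\begin{lemma}\label{lem:local}
For $0\le j\le J$, $0\le t\le T$ and $0<s\le S_j$,
\[
\E\df(\nu_{t,s,U_s},K_js)\le\delta_j .
\]
\end{lemma}
\begin{proof}
For $j=0$, the potential of $\nu_{t,s,u}$ has Hessian at least $(1/s-n)I\succeq I/(2s)$. The defect is therefore zero by the Bakry--\'Emery criterion.

Assume the claim for $j$, and let $S_j<s\le S_{j+1}$. Put $r=s^2/2$, so that $1/(8n^2)\le r\le S_j$.

\emph{Step 1: moments at scale $r$.} Let $\nu_t=\nu_{t,r,U_r}$, with covariance $A_t$. Write $\bar x$ and $\bar F$ for $x$ and $F_t(x)$ centred under $\nu_t$. Put
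\[
\Gamma=\nu_t(\bar x\bar F^\top),\qquad\kappa_a=\nu_t(\bar F_a\,\bar x\bar x^\top).
\]
By \eqref{eq:mom}, both $\|\Gamma\|$ and $\|\sum_a\kappa_a^2\|$ are always at most $\poly$.

Call $t$ \emph{regular} if $\df(\nu_t,K_jr)\le\sqrt{\delta_j}$. At a regular time, \eqref{eq:trunc} and \eqref{eq:mom} show that every $1$-Lipschitz function has variance at most $3Kr$. So the covariance matrices of $x$ and $F_t$, and also $\Gamma$, have norm at most $3Kr$.

For a matrix $H$ with $|H|=1$, let $g_H=\bar F^\top H\bar x$. Then $|\nabla g_H|\le|H\bar x|+|H^\top\bar F|$, so $\En_{\nu_t}(g_H)\le12Kr$ at a regular time. By \eqref{eq:trunc}, $\Var_{\nu_t}g_H\le25K^2r^2$. For every unit vector $v$, it follows that
\[
\sum_a|\kappa_av|^2=\sup_{|H|=1}\Cov_{\nu_t}(\langle x,v\rangle,g_H)^2\le75K^3r^3 .
\]

\emph{Step 2: the Hessian at scale $r$.} Applying \eqref{eq:filter} to the first two moments gives
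\[
A_t-rI=M_t-\int_0^t\Gamma\Gamma^\top d\tau,\qquad M_t=\int_0^t\sum_a\kappa_a\,d\widetilde B_a .
\]
By the induction hypothesis, the set of irregular times has expected length at most $\sqrt{\delta_j}$. Except with probability $\delta_j^{1/4}$, its length is at most $\delta_j^{1/4}$. On that event,
\[
\int_0^T\Big\|\sum_a\kappa_a^2\Big\|\,d\tau\le76K^3r^3T\le\frac{r^3}{128\ell},\qquad\int_0^T\|\Gamma\|^2d\tau\le10K^2r^2T\le\frac{r^{3/2}}8 .
\]
The second derivative of $\tr e^M$ in a symmetric direction $H$ is at most $\tr(e^MH^2)$. Hence, for each real $b$,
\[
\tr(e^{bM_t})\exp\Big(-\frac{b^2}2\int_0^t\Big\|\sum_a\kappa_a^2\Big\|\,d\tau\Big)
\]
is a supermartingale. Taking $b=\pm16\ell r^{-3/2}$, we see that the event above and $\|M_t\|>r^{3/2}/8$ occur together with probability at most $2de^{-\ell}$. By \eqref{eq:diff}, for each $t$,
\begin{equation}\label{eq:hess}
\Pr\Big(\|\nabla^2V_{t,r}(U_r)\|>\frac1{4\sqrt r}\Big)\le2\delta_j^{1/4}.
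\end{equation}

\emph{Step 3: no splitting.} Fix $t$, and consider the probability measures
\[
\eta_k(dv)\propto\exp\Big(V_{t_k\wedge t,\,r}(v)-\frac{|v-U_s|^2}{2(s-r)}\Big)dv,\qquad0\le k\le n .
\]
These are the conditional laws of the lift $U_s-(\beta_s-\beta_r)$ of $U_r$, given $U_s$ and $Y_{\le t_k\wedge t}$. They therefore form a martingale.

By \eqref{eq:crude}, consecutive measures are within a factor two of each other. By \eqref{eq:diff} and \eqref{eq:mom}, their potentials have Hessian norm at most $\poly$. Wherever $\|\nabla^2V_{t_k\wedge t,r}\|\le1/(4\sqrt r)$, that Hessian is at least
\[
\Big(\frac1s-\frac{\sqrt2}{4s}\Big)I\succeq\frac I{2s}.
\]
For $k=0$ this holds everywhere. After rescaling space by $\sqrt{2s}$, Theorem~\ref{thm:split} and \eqref{eq:hess} give
\[
\E\df(\eta_n,6s)\le\poly\cdot\delta_j^{1/40}.
\]

\emph{Step 4: combining the scales.} We have $\nu:=\nu_{t,s,U_s}=\int\nu_{t,r,v}\,\eta_n(dv)$. Let $|\varphi|\le1$, and put $g(v)=\nu_{t,r,v}(\varphi)$ and $w(v)=\Var_{\nu_{t,r,v}}\varphi$. Let $\mathcal B=\{\|\nabla^2V_{t,r}\|>1/(4\sqrt r)\}$.

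Outside $\mathcal B$, the covariance of $\nu_{t,r,v}$ has norm at most $2r$, so \eqref{eq:diff} gives $|\nabla g|^2\le2w/r$. On $\mathcal B$ we have $|\nabla g|\le\poly$. Thus
\[
\Var_\nu\varphi=\eta_n(w)+\Var_{\eta_n}g\le\Big(1+\frac{12s}r\Big)\eta_n(w)+\poly\cdot\eta_n(\mathcal B)+\df(\eta_n,6s).
\]
Moreover,
\[
\eta_n(w)\le K_jr\,\En_\nu(\varphi)+\int\df(\nu_{t,r,v},K_jr)\,\eta_n(dv).
\]
The resulting coefficient of $\En_\nu(\varphi)$ is at most $13K_js=K_{j+1}s$. The other terms do not depend on $\varphi$, and their total expectation is at most $\poly\cdot\delta_j^{1/40}\le\delta_{j+1}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:blur}}
\begin{proof}
Write $\rho_t=\rho_{t,1}$, $G_t(u)=\nu_{t,1,u}(F_t)$ and $\bar G_t=\int G_t\rho_t\,du$. Put $p=\lceil\log d\rceil$. Call a quantity \emph{negligible} if it is at most $\exp(-c(\log d)^6)$. This property survives multiplication by $\exp(C(\log d)^3)$.

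Call $(t,u)$ \emph{regular} if $\df(\nu_{t,1,u},K)\le\sqrt{\delta_J}$. Let $b_t$ be the $\rho_t$-mass of the irregular points. By Lemma~\ref{lem:local}, $\E b_t\le\sqrt{\delta_J}$.

\emph{Step 1: derivatives of $G_t$.} As in Step 1 of Lemma~\ref{lem:local}, $\|\nabla G_t\|\le3K$ at regular points, and $\|\nabla G_t\|\le\poly$ everywhere. For higher derivatives, fix $\nu=\nu_{t,1,u}$ and consider its Appell polynomials
\[
\mathcal A_i(x)=\nabla_z^i\,\frac{e^{\langle z,x-u\rangle}}{\nu(e^{\langle z,\cdot-u\rangle})}\bigg|_{z=0}.
\]
They satisfy $\nabla^iG_t(u)=\nu(F_t\otimes\mathcal A_i)$, and $\nu(\mathcal A_i)=0$ for $i\ge1$. For a symmetric $i$-tensor $H$, they obey the classical recursion $\nabla_x\langle H,\mathcal A_i\rangle=i\,H(\mathcal A_{i-1},\cdot)$.

Each entry of $\mathcal A_i$ is a combination of products of coordinates and moments of $x-u$, of total degree $i$. The absolute values of the coefficients sum to at most $(2i+2)^i$. So \eqref{eq:mom} gives $\nu(|\mathcal A_i|^4)\le d^{Cp}$ for $i\le p$.

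Let $a_i=\sup_{|H|=1}\nu(\langle H,\mathcal A_i\rangle^2)$, so $a_0=1$. At a regular point, \eqref{eq:trunc} and the recursion give $a_i\le2Ki^2a_{i-1}+1$. Hence $a_p\le(3Kp^2)^p$. By Cauchy--Schwarz in each coordinate of $F_t$, we have $|\nabla^pG_t|^2\le d^2a_p$. Thus
\begin{equation}\label{eq:high}
|\nabla^pG_t|^2\le d^2(3Kp^2)^p\ \text{ at regular points},\qquad|\nabla^pG_t|^2\le d^{Cp}\ \text{ everywhere}.
\end{equation}

\emph{Step 2: a stopping time.} Put $\alpha=\exp(-(\log d)^3)$ and
\[
h_t=\int(1+\rho_t)\min\{1,(|\log\rho_t|-1)_+\}\,du .
\]
This process is continuous and starts at zero. Let $\vartheta$ be the minimum of $T$ and the first time that $h_t=\alpha$. For $t\le\vartheta$, the set $\{|\log\rho_t|>2\}$ has volume and $\rho_t$-mass at most $\alpha$. So the irregular points have volume at most $\alpha+e^2b_t$.

Since $3Kp^2/\lambda\le e^{-3}$, inequalities \eqref{eq:parseval} and \eqref{eq:high} give, for $t\le\vartheta$,
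\[
\Var_{\vol}G_t\le1/d+d^{Cp}(\alpha+b_t).
\]
Also $|\bar G_t-\int G_t\,du|^2\le e^2\Var_{\vol}G_t+4d^2\alpha$. It follows that $\int|G_t-\bar G_t|^2du\le1+d^{Cp}b_t$. Define
\[
q(u)=\Big(\int_0^\vartheta|G_t(u)-\bar G_t|^2dt\Big)^{1/2},\qquad a=\ell^{-1/2}.
\]
Except with negligible probability, $\int q^2du\le2T$, and therefore
\begin{equation}\label{eq:median}
\vol\{q>a/2\}\le1/2 .
\end{equation}

\emph{Step 3: the gradient of $q$.} The filtering equation for $Y$ alone gives
\[
d\rho_t(u)=\rho_t(u)\langle G_t(u)-\bar G_t,d\widehat B_t\rangle
\]
for a Brownian motion $\widehat B$. Thus $\rho_t(u)$, which is bounded by $e^n$, is the stochastic exponential of a martingale whose quadratic variation at $\vartheta$ is $q(u)^2$. Let $\tau(u)$ be the first time that $|\log\rho_t(u)|=1$. The exponential martingale inequality gives, for each fixed $u$,
\begin{equation}\label{eq:exit}
\Pr\big(\tau(u)\le\vartheta,\ q(u)\le a\big)\le2e^{-\ell/8}.
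\end{equation}

The function $q$ is Lipschitz, and almost everywhere
\[
|\nabla q(u)|^2\le\int_0^\vartheta\|\nabla G_t(u)\|^2dt\le9K^2T+\poly\cdot\iota(u),
\]
where $\iota(u)$ is the length of $\{t<\vartheta:(t,u)\text{ is irregular}\}$. The martingale property gives
\[
\E\int\rho_\vartheta\,\iota\,du=\E\int_0^\vartheta b_t\,dt\le\sqrt{\delta_J}.
\]
Let $\mathcal B=\{q\le a,\ |\nabla q|^2>10K^2T\}$. By the last two displays, the part of $\mathcal B$ where $\rho_\vartheta\ge1/e$ has negligible expected volume. By \eqref{eq:exit}, so does the rest.

\emph{Step 4: concentration of $q$.} We use the iteration of Gromov and Milman \cite{gm}. Assume \eqref{eq:median}. Put $w=a/(2\lceil\ell\rceil)$ and $v_i=\vol\{q>a/2+iw\}$. For $0\le i<\lceil\ell\rceil$, let
\[
\varphi_i=\min\{1,(q-a/2-iw)_+/w\}.
\]
This function vanishes on at least half of the torus, so $\int\varphi_i^2du\le2\Var_{\vol}\varphi_i$. By \eqref{eq:parseval},
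\[
v_{i+1}\le2\int|\nabla\varphi_i|^2du\le\frac{20K^2T}{w^2}\,v_i+\poly\cdot\vol\mathcal B\le\frac{v_i}2+\poly\cdot\vol\mathcal B .
\]
The last step uses $w^{-2}\le16\ell^3$ and $K^2T\le\ell^{-13/3}$. Iterating gives $\vol\{q>a\}\le2^{-\ell}+\poly\cdot\vol\mathcal B$. Hence $\E\vol\{q>a\}$ is negligible. By \eqref{eq:exit}, so is $\E\vol\{\tau\le\vartheta\}$.

\emph{Step 5: conclusion.} Optional stopping gives $\E[\rho_\vartheta(u);\tau(u)\le\vartheta]\le e\Pr(\tau(u)\le\vartheta)$. Therefore
\[
\alpha\Pr(\vartheta<T)\le\E h_\vartheta\le(1+e)\,\E\vol\{\tau\le\vartheta\},
\]
and $\Pr(\vartheta<T)$ is negligible. On $\{\vartheta=T\}$, every set $A$ satisfies $\int_A\rho_T\,du\le e^2\vol A+\alpha$. Since $\rho_T$ is the conditional density of $X+Z$ given the path $Y$, the stopped process satisfies
\[
\Pr(X+Z\in A(Y))\le e^2v+\alpha+\Pr(\vartheta<T).
\]
Undoing the reductions costs at most $d^{-14}+\poly\cdot e^{-d}$. For large $d$, the additive terms sum to less than $d^{-10}$.
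\end{proof}

\end{document}
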